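# LOCALLY MINIMAX ESTIMATION OF UNIVARIATE HÖLDER DENSITIES BY MAXIMUM PENALIZED LIKELIHOOD

Claude

*Autonomous unpublished manuscript*

De Montricher, Tapia and Thompson proved the existence of three maximum penalized likelihood estimates. Two, due to Good and Gaskins, penalize the square root of the density. The third penalizes $\int (v^{(s)})^2$. Rates of convergence and the choice of penalty were left open. Both questions are answered here for pointwise estimation of Hölder densities.

Let $f$ be Hölder of order $s-\frac12$ on the line and vanish outside the interval of estimation. No lower bound on $f$ and no condition on its zeros is imposed. For large samples the third estimate, with any fixed weight, attains up to a constant factor the two-point lower bound belonging to that particular $f$. It does so at every point, for $f$ and its first $s-1$ derivatives. More strongly, near any given point it coincides with high probability with a smooth density that cannot be consistently distinguished from $f$. An $L^p$ version of the penalty covers every positive Hölder order.

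Conversely, the Good–Gaskins estimates do not attain the two-point bound throughout the Hölder classes of any order, even with data-dependent weights. The third estimate does so only for the order $s-\frac12$, and a nonrandom weight must then stay bounded away from $0$ and $\infty$. The converses hold for all weights when the mass constraint is put in Lagrangian form. When it is imposed exactly, they assume the usual bandwidth conditions.

**1. Introduction.** Suppose that $x_1,\dots,x_N$ are independent observations from a density $f$ on an open interval $\Omega$, bounded or not. Functions on $\Omega$ are extended by zero to the line. For a penalty $\Pi$, the *normalized* estimate solves

$$\text{maximize}\quad \sum_i\log v(x_i)-\Pi(v);\quad\text{subject to}\quad v\ge0,\ \int v=1.\tag{1.1}$$

The *Lagrangian* estimate solves

$$\text{maximize}\quad \sum_i\log v(x_i)-N\int v-\Pi(v);\quad\text{subject to}\quad v\ge0.\tag{1.2}$$

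Good and Gaskins (1971) proposed the penalties

$$\Pi(v)=\alpha_1\int[(v^{1/2})']^2+\alpha_2\int[(v^{1/2})'']^2,\tag{1.3}$$

with $\alpha_2=0$ or $\alpha_2>0$. De Montricher, Tapia and Thompson (1975) showed that (1.1) is then uniquely solvable. They did the same for

$$\Pi(v)=\alpha\int(v^{(s)})^2,\qquad v\in H_0^s(\Omega),\tag{1.4}$$

with $\alpha=1$ and $\Omega$ bounded. They listed consistency, rates and the choice of penalty among the unanswered questions.

Worst-case rates are a poor guide to this choice, since they ignore how much easier estimation becomes where $f$ is small. We therefore use a standard which depends on $f$.

Given $\beta>0$, let $m$ be the largest integer less than $\beta$, and put
$$[g]_\beta=\sup_{t\ne t'}|g^{(m)}(t)-g^{(m)}(t')|/|t-t'|^{\beta-m}.$$
Let $\mathcal F(\beta,L)$ consist of the densities on the line which vanish off $\Omega$ and have $[f]_\beta\le L$. For $0\le j\le m$ define

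$$\mathcal R_j(f,x)=\sup_h\ \inf_T\ \max\{E_f|T-f^{(j)}(x)|,\ E_h|T-h^{(j)}(x)|\}.$$

Here $T$ ranges over all estimators, and $h$ over densities vanishing off $\Omega$ with $[h-f]_\beta\le L$. This is the risk of a statistician who is told that the truth is either $f$ or its least favorable smooth alternative.

We call an estimate $v$ *locally minimax of order $\beta$* if for every $L$ there are $C$ and $N_0$ such that

$$(E_f|v(x)-f(x)|^2)^{1/2}\le C\,\mathcal R_0(f,x)\quad\text{for all } N\ge N_0,\ f\in\mathcal F(\beta,L)\text{ and }x.\tag{1.5}$$

Write $d^2(f,h)=\int(f^{1/2}-h^{1/2})^2$. Let $\mathcal N_K(f)$ be the set of densities $h$ vanishing off $\Omega$ with $[h-f]_\beta\le KL$ and $Nd^2(f,h)\le K$. Put
$$\omega_j(f,x)=\sup\{|h^{(j)}(x)-f^{(j)}(x)|:h\in\mathcal N_1(f)\}.$$
The following is Le Cam's familiar argument.

**LEMMA 1.1.** $\omega_j/16\le\mathcal R_j\le\omega_j$.

PROOF. Let $y=Nd^2(f,h)$ and $\Delta=|h^{(j)}(x)-f^{(j)}(x)|$. The two laws of the sample have Hellinger affinity $(1-y/2N)^N$. Their overlap, the integral of the smaller density, lies between half the square of the affinity and the affinity.

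If $y\le1$ the overlap is at least $1/8$, so the two-point risk lies between $\Delta/16$ and $\Delta$. If $y>1$, convexity gives $f+(h-f)/y\in\mathcal N_1(f)$, so $\Delta\le y\omega_j$. The likelihood ratio test then has risk at most $ye^{-y/2}\omega_j\le\omega_j$. ∎

A heuristic suggests what to expect. Where $f$ is near a level $c$, the likelihood weights squared errors by $N/c$. Reasoning as in Silverman (1984), the penalty (1.4) should smooth over a length $(\alpha c/N)^{1/2s}$. For fixed $\alpha$ this is the best length for smoothness $s-\frac12$ at all levels $c$ at once. The length for (1.3) does not depend on $c$. The heuristic fails near the zeros of $f$, where the weight is unbounded and the constraint $v\ge0$ can be active. Every density in $H_0^s(\Omega)$ has such zeros at the endpoints.

In Section 2 we show that a nonnegative Hölder function is locally a polynomial up to a controlled *relative* error. In Section 3 this is used to bound the Hellinger error and the roughness of the estimate on a short interval. Section 4 deduces local minimaxity, together with a statement covering all local functionals at once. Section 5 proves the converses. We treat one dimension only, and we do not seek sharp constants or adaptation to an unknown $\beta$.

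We close with some remarks on earlier work. Scott, Tapia and Thompson (1980) proved consistency for a discretized relative of (1.4). The first Good–Gaskins estimate was studied by Klonias (1982) and by Eggermont and LaRiccia (1999). Kozdoba, Perets and Mannor (2023) proved consistency for a multivariate version. Silverman (1982) and van de Geer (2000) obtained global rates for penalized likelihood with weights tuned to $N$.

Patschkowski and Rohde (2016) found the pointwise rate
$$(f(x)/N)^{\beta/(2\beta+1)}+N^{-\beta/(\beta+1)}\tag{1.6}$$
for $\beta\le2$. They attained it adaptively, up to logarithms, by a specially designed bandwidth rule. Ray and Schmidt-Hieber (2016) treated larger $\beta$ in a related white noise model, under a flatness condition at the zeros. Hellinger moduli are due to Donoho and Liu (1991), and the benchmark $\mathcal R_j$ follows Cai and Low (2015). Local Hellinger bounds for maximum likelihood in mixture models, obtained from local perturbations, appear in [15]. We know of no earlier result of the form (1.5) for a roughness-penalized likelihood.

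Our bounded score $\psi$ is the usual device for convex models; see van de Geer (2000). The cutoff argument and the iteration over scales are borrowed from elliptic regularity theory. The use of Helly's theorem in approximation is classical; see Rademacher and Schoenberg (1950).

**2. The penalties and the local structure of Hölder densities.** In Sections 2–4 fix $\beta>0$ and $f\in\mathcal F(\beta,L)$. Let $s=\lfloor\beta\rfloor+1$, and define $p\in[1,\infty)$ by
$$\beta=s-1/p.$$
For an interval $Q$ put $\Phi_Q(v)=\int_Q|v^{(s)}|^p$. When $p=1$ this means the total variation of the measure $v^{(s)}$ on the interior of $Q$. Note that $s=m+1$ if $p>1$, and $s=m+2$ if $p=1$.

We take $\Pi=\alpha\Phi$, where $\Phi=\Phi_{\mathbb R}$. We maximize over the cone $V$ of nonnegative, continuous, integrable functions which vanish off $\Omega$ and have $\Phi<\infty$. The case $\beta=s-\frac12$ is (1.4).

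The weight $\alpha$ lies in a fixed compact subset of $(0,\infty)$. The symbols $\lesssim$ and $\asymp$ hide constants depending only on this set, $\beta$ and $L$. Constants may also depend on $\Omega$ in statements which assume it bounded, and on $q$ in bounds for $q$th moments. A random variable has *bounded moments* if each of its moments is $\lesssim1$.

We use the following standard embedding inequalities, obtained by scaling from the unit interval. Let $Q$ have length $\ell$, and put $|g|_Q=\ell^{-\beta-1}\int_Q|g|$. For every $\theta>0$,

$$\sum_{j<s}\ell^{(j-s)p}\int_Q|g^{(j)}|^p\le\theta\,\Phi_Q(g)+C_\theta|g|_Q^p,\tag{2.1}$$

$$[g]_{\beta,Q}\lesssim\Phi_Q(g)^{1/p}+|g|_Q,\qquad \ell^{j-\beta}\sup_Q|g^{(j)}|\lesssim[g]_{\beta,Q}+|g|_Q\quad(j\le m).\tag{2.2}$$

Write $P(Q)=\int_Qf$. If $v\ge0$ and $\Delta=\int_Q(v^{1/2}-f^{1/2})^2$, the Cauchy–Schwarz inequality gives
$$\int_Q|v-f|\le\Delta+2(\Delta P(Q))^{1/2}.\tag{2.3}$$

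By (2.2), $\sup v\lesssim\Phi(v)^{1/p}+\int v$. A maximizing sequence therefore has bounded mass and penalty, and has a locally uniformly convergent subsequence. Lower semicontinuity shows that (1.2) has a solution, and so does (1.1) if $\Omega$ is bounded. For $p>1$ the solutions are unique by strict convexity of $\Phi$. For $p=1$ our bounds apply to any measurable choice.

Put $J(x,r)=[x-r,x+r]$ and $\rho_0=N^{-1/(\beta+1)}$. The natural length at $x$ is
$$\rho=\rho(x)=\min\{r\ge\rho_0:\ P(J(x,r))\le Nr^{2\beta+2}\}\le1.$$
Let $I=J(x,\rho)$, and let $M(Q)=\sup_Qf+|Q|^\beta$.

**LEMMA 2.1.** *For intervals $Q\subset J$ we have $M(J)\lesssim(|J|/|Q|)^\beta M(Q)$. Moreover*
$$f\lesssim1,\qquad M(I)\asymp N\rho^{2\beta+1},\qquad\rho\lesssim N^{-1/(2\beta+1)},\qquad\omega_j(f,x)\lesssim\rho^{\beta-j}.$$

PROOF. The Taylor polynomial of degree $m$ at a point of $Q$ differs from $f$ by $O(|Q|^\beta)$ on $Q$ and by $O(|J|^\beta)$ on $J$. Its supremum grows by at most $C(|J|/|Q|)^m$ from $Q$ to $J$. This gives the first claim.

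Equivalence of norms on polynomials also gives $M(Q)\asymp P(Q)/|Q|+|Q|^\beta$. Taking $|Q|=1$ shows that $f\lesssim1$. Now $P(I)\le N\rho^{2\beta+2}$ and $\rho^\beta\le N\rho^{2\beta+1}$, with equality in at least one of these. Hence $M(I)\asymp N\rho^{2\beta+1}$, and the bound on $\rho$ follows.

Finally, if $h\in\mathcal N_1(f)$, then (2.3) gives $|h-f|_I\lesssim1$. Apply (2.2). ∎

**LEMMA 2.2.** *Let $Q$ be a compact interval with $S=\sup_Qf\ge2L|Q|^\beta$. There is a polynomial $\pi$ of degree at most $m$ such that*
$$|\pi(t)-f(t)|\le\frac{2L|Q|^\beta}{S}\,f(t)\qquad\text{for all }t\in Q.$$

PROOF. We use only $f\ge0$ and $[f]_\beta\le L$, so we may rescale to $Q=[0,1]$. Take distinct points $t_0,\dots,t_{m+1}$ spanning an interval of length $e$, and put $p_i=\prod_{j\ne i}(t_i-t_j)$. A divided difference of order $m$ is a value of $f^{(m)}/m!$. Hence
$$\Big|\sum_if(t_i)/p_i\Big|=|f[t_0,\dots,t_{m+1}]|\le L/e.$$

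This bound holds for any $m+2$ distinct nodes. By Newton's remainder formula, the Lagrange interpolant at $t_0,\dots,t_m$ is therefore within $L$ of $f$ on $[0,1]$. That interpolant is bounded by $e\sum_if(t_i)/|p_i|$. Thus $e\sum_if(t_i)/|p_i|\ge S/2$, and
$$\varepsilon=\frac{\sum_if(t_i)/p_i}{\sum_if(t_i)/|p_i|}\qquad\text{satisfies}\qquad|\varepsilon|\le2L/S.$$

The values $f(t_i)(1-\varepsilon\operatorname{sign}p_i)$ have vanishing divided difference, so they belong to a polynomial of degree at most $m$. Consequently any $m+2$ of the closed convex sets
$$\{\pi:\ |\pi(t)-f(t)|\le2Lf(t)/S\},\qquad t\in Q,$$
have a common point. They lie in a space of dimension $m+1$, and any $m+1$ of them have bounded intersection. By Helly's theorem they all have a common point. ∎

**3. A local bound for the maximum penalized likelihood estimator.** For an interval $J$ define
$$\mathcal E_J(v)=N\int_J(v^{1/2}-f^{1/2})^2+\Phi_J(v).$$
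Our aim is to show that on $J(x,2\rho)$ this quantity is of order one at the estimate. Write
$$\nu(g)=\sum_ig(x_i)-N\int gf.$$

Fix $x$ and put $J_k=J(x,2^k\rho)$. For the moment fix $k\ge1$ as well, and let $R=2^k$ and $J=J_{k+1}$. Choose a smooth $\eta$ with values in $[0,1]$, equal to one on $J_k$ and supported in the interior of $J$, such that $|\eta^{(j)}|\lesssim|J|^{-j}$ for $j\le s$.

Divide $J$ into *cells* of length $\ell=\rho/\lceil R^\beta\rceil$. There are $O(R^{\beta+1})$ cells. By Lemma 2.1 each cell $Q$ satisfies
$$M(Q)\gtrsim(\ell/R\rho)^\beta N\rho^{2\beta+1}\ge N\ell^{2\beta+1}.\tag{3.1}$$
Call an interval *full* if the supremum of $f$ on it is at least $4L(2\ell)^\beta$.

**LEMMA 3.1.** *There is a smooth nonrandom $w\ge0$ on $J$, vanishing wherever $f$ does, such that on every cell $Q$*
$$|w-f|\lesssim\ell^\beta,\qquad N\int_Q(w-f)^2/f\lesssim1,\qquad\Phi_Q(w)\lesssim1.\tag{3.2}$$
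*Here $0/0=0$. On a full cell, both $w$ and some polynomial of degree at most $m$ lie between $f/2$ and $3f/2$.*

PROOF. Let $U_i$ be the interval of length $2\ell$ centered at the $i$th cell endpoint. Take a smooth partition of unity $\chi_i$ on $J$, subordinate to the $U_i$, with $|\chi_i^{(j)}|\lesssim\ell^{-j}$. Let $w_i$ be the polynomial of Lemma 2.2 if $U_i$ is full, and zero otherwise. Put $w=\sum\chi_iw_i$.

In the first case $|w_i-f|\le f/2$ on $U_i$. In both cases $|w_i-f|\lesssim f\ell^\beta/M(U_i)$ there. Hence $|w-f|\lesssim f\ell^\beta/M(Q)$ on $Q$. With (3.1) this gives the first two bounds.

On $Q=U_i\cap U_{i+1}$ we have $w=w_i+\chi_{i+1}(w_{i+1}-w_i)$. The polynomial $w_{i+1}-w_i$ is $O(\ell^\beta)$ on $Q$, and $w_i^{(s)}=0$. So $|w^{(s)}|\lesssim\ell^{\beta-s}=\ell^{-1/p}$, which gives the third bound. If $Q$ is full, so are $U_i$ and $U_{i+1}$, and the last assertion follows. ∎

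For $v\in V$ put $\psi_v=2(w-v)/(w+v)$, so that $|\psi_v|\le2$.

**LEMMA 3.2.** *Fix $\theta>0$. For each cell $Q$ there is a random variable $Z_Q\ge0$ with bounded moments, the bounds depending also on $\theta$, such that*
$$|\nu(1_Q\eta\psi_v)|\le\theta\,\mathcal E_Q(v)+Z_Q\qquad\text{for all }v\in V.$$

PROOF. Let $\Lambda$ be the measure $Nf\,dt$ on $Q$, with total mass $\Lambda_0\le N\ell M(Q)$. The left side never exceeds $2(\#\{i:x_i\in Q\}+\Lambda_0)$. If $Q$ is not full, (3.1) gives $\Lambda_0\lesssim N\ell^{\beta+1}\lesssim1$, and this bound serves as $Z_Q$.

Suppose that $Q$ is full. For $K\ge1$ let $S_K$ be the supremum of the left side over $\mathcal E_Q(v)\le K$. By separability of $C(Q)$ it is almost surely a countable supremum. We shall prove that, for some $\xi<1$ depending only on $\beta$,
$$ES_K\lesssim K^\xi.\tag{3.3}$$
We take $\xi\ge4/5$. Since $ES_K\le4\Lambda_0$, we may assume $\Lambda_0\ge K^{1/2}$.

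Put $g=v-w$ and $y=g/w\ge-1$, and let $\Theta(y)=y^2/(1+|y|)$. By Lemma 3.1,
$$\Phi_Q(g)\lesssim K,\qquad\int\Theta(y)\,d\Lambda\lesssim N\int_Q\frac{g^2}{v+w}\lesssim K.\tag{3.4}$$

*Step 1: a decomposition of $y$.* Let $z_1,\dots,z_m$ be the points of $Q$ nearest to the complex roots of the polynomial in Lemma 3.1. Add arbitrary points of $Q$ if its degree is less than $m$. If $z$ is nearest to the root $\zeta$, then
$$|t-\zeta|\ge\frac{|t-z|}{2\ell}\max_{t'\in Q}|t'-\zeta|\qquad(t\in Q).$$
Indeed, $|t-\zeta|\ge\max(|t-z|,|z-\zeta|)$, while the maximum on the right is at most $\ell+|z-\zeta|$. Consequently
$$b(t)=\prod_j(t-z_j)/w(t)\qquad\text{satisfies}\qquad|b|\lesssim\ell^m/M(Q).$$

Newton's formula gives $y=y_1+bg_1$. Here $y_1=\pi/w$ for a polynomial $\pi$ of degree at most $m$, and $g_1(t)$ is $g[z_1,\dots,z_m,t]$ minus its value at the left end of $Q$. The Hermite–Genocchi formula expresses this divided difference as an integral of $g^{(m)}$ over convex combinations of the nodes. So $g_1$ has total variation at most $\int_Q|g^{(m+1)}|$.

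Put $b_0=\ell^m\Lambda_0^{1/2}/M(Q)$. Then $\|b\|_{L^2(\Lambda)}\lesssim b_0\lesssim\ell^{m-\beta}$ by (3.1). We claim that
$$b_0\int_Q|g^{(m+1)}|\lesssim K^\xi.\tag{3.5}$$
For $p>1$, Hölder's inequality bounds the integral by $\ell^{\beta-m}\Phi_Q(g)^{1/p}$, and any $\xi\ge1/p$ will do.

For $p=1$, apply (2.1) on subintervals of length comparable to $\varepsilon\ell$, where $0<\varepsilon\le1$. This gives
$$\int_Q|g^{(m+1)}|\lesssim\varepsilon\ell K+(\varepsilon\ell)^{1-s}\int_Q|g|.$$
By (3.4), $N\int_Q|g|\lesssim\int|y|\,d\Lambda\lesssim K+(K\Lambda_0)^{1/2}$. Also $b_0\ell^{1-s}\le N\Lambda_0^{-1/2}$. The left side of (3.5) is therefore $\lesssim\varepsilon K+\varepsilon^{1-s}K^{3/4}$. Taking $\varepsilon=K^{-1/(4s)}$ proves the claim for any $\xi\ge1-1/(4s)$.

In either case, $\|bg_1\|_{L^2(\Lambda)}\lesssim K^\xi$.

*Step 2: an exceptional set.* The function $\Theta$ is even and convex, so
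$$\|y\|_*=\inf\Big\{c>0:\int\Theta(y/c)\,d\Lambda\le1\Big\}$$
is a norm. It is dominated by the $L^2(\Lambda)$ norm. From (3.4) and Step 1, $\|y_1\|_*\lesssim K$.

By Auerbach's lemma, the space of functions $\pi/w$ has a basis $e_0,\dots,e_m$ of unit vectors for $\|\cdot\|_*$ whose coordinate functionals have norm one. Consider the nonrandom set
$$G=\{t\in Q:\ \max_j|e_j(t)|\le K^{-2/5}\}.$$
Markov's inequality gives $\Lambda(Q\setminus G)\lesssim K^{4/5}$, and $|y_1|\lesssim K^{3/5}$ on $G$. At points of $G$ where $|y_1|>2|bg_1|$ we have $|y|\asymp|y_1|$, and hence $y_1^2\lesssim K^{3/5}\Theta(y)$. It follows that
$$\|1_Gy_1\|_{L^2(\Lambda)}\lesssim K^{4/5}+K^\xi.\tag{3.6}$$

*Step 3: the supremum.* The set $Q\setminus G$ contributes at most $4\Lambda(Q\setminus G)$ to $ES_K$. On $G$ note that $\psi_v=-2y/(2+y)$, which vanishes at $y=0$ and is $4$-Lipschitz for $y\ge-1$. Use symmetrization and contraction (Ledoux and Talagrand (1991), Lemma 6.3 and Theorem 4.12). They bound the contribution of $G$ by a constant times
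$$E\sup_v\Big|\sum_i\varepsilon_i(1_Gy_1)(x_i)\Big|+E\sup_v\Big|\sum_i\varepsilon_i(1_Gbg_1)(x_i)\Big|,$$
where the $\varepsilon_i$ are independent signs.

Expanding in an orthonormal basis, the first term is at most $(m+1)^{1/2}$ times the bound in (3.6). For the second, write the sum as
$$\int_Q\sum_{x_i\ge t}\varepsilon_i(1_Gb)(x_i)\,dg_1(t).$$
Doob's inequality, applied conditionally on the sample, bounds the expected maximum of the absolute value of the integrand by $2\|b\|_{L^2(\Lambda)}$. Now (3.5) completes the proof of (3.3).

For the supremum $S$ of a sum of independent centered terms, uniformly bounded by a constant, one has $\|S\|_q\le C_q(ES+1)$ (Ledoux and Talagrand (1991), Theorem 6.20). So $\|S_K\|_q\lesssim K^\xi$ for every $q$. Take
$$Z_Q=S_1+\sup_{j\ge1}S_{2^j}1\{S_{2^j}>\theta2^{j-1}\}.$$
For $q'>q$, the $q$th moment of the $j$th term is $O(2^{j(q-q'(1-\xi))})$. This is summable when $q'$ is large. ∎

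**PROPOSITION 3.1.** *Let $v$ solve (1.2), and put $e_k=2^{-k(\beta+1)}\mathcal E_{J_k}(v)$. Then*
$$e_k\le\tfrac18e_{k+1}+C_0\,2^{-k(\beta+1)}e_{k+1}^p+Y_k\qquad(k\ge1).\tag{3.7}$$
*The variables $Y_k\ge0$ have bounded moments, uniformly in $k$, and do not depend on $v$ or $\alpha$.*

PROOF. The function $v_1=v+\eta(w-v)$ is pointwise a convex combination of $v$ and $w$, and it belongs to $V$. Move from $v$ toward $v_1$. Optimality and the convexity of $\Phi$ give
$$\sum_i\frac{\eta(w-v)}{v}(x_i)-N\int\eta(w-v)\le\alpha\,[\Phi(v_1)-\Phi(v)].\tag{3.8}$$

At the sample points $(w-v)/v\ge\psi_v$. Furthermore,
$$f\psi_v-(w-v)=\frac{(w-v)^2}{w+v}+(f-w)\psi_v\ge\frac12\,\frac{(w-v)^2}{w+v}-4\,\frac{(f-w)^2}{f}.$$
For the last step, use the arithmetic–geometric mean inequality where $w\ge f/2$, and $|\psi_v|\le2$ elsewhere. By Lemmas 3.1 and 3.2, the left side of (3.8) is at least
$$\frac N4\int_{J_k}(v^{1/2}-f^{1/2})^2-\theta\,\mathcal E_J(v)-CR^{\beta+1}-\sum_QZ_Q.$$

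With $g=v-w$, Leibniz's rule gives
$$v_1^{(s)}=(1-\eta)v^{(s)}+\eta w^{(s)}-\sum_{j<s}\binom sj\eta^{(s-j)}g^{(j)}.$$
Use $(a+b)^p\le(1+\theta)a^p+C_\theta b^p$. Treat the first two terms by convexity, and the sum by (2.1) with a sufficiently small parameter. Since $\Phi_J(w)\lesssim R^{\beta+1}$, we obtain
$$\Phi(v_1)-\Phi(v)\le-\Phi_{J_k}(v)+2\theta\,\Phi_J(v)+C_\theta(R^{\beta+1}+|g|_J^p).$$

Lemma 2.1 gives $P(J)\lesssim R^{\beta+1}N\rho^{2\beta+2}$, and we have $N\rho^{\beta+1}\ge1$. So (2.3) and (3.2) yield
$$|g|_J\lesssim1+e_{k+1}+e_{k+1}^{1/2}\lesssim1+e_{k+1}.$$
Altogether,
$$\mathcal E_{J_k}(v)\le C\theta\,\mathcal E_{J_{k+1}}(v)+C_\theta\Big(R^{\beta+1}+e_{k+1}^p+\sum_QZ_Q\Big).$$
Fix $\theta$ with $C\theta2^{\beta+1}\le\frac18$ and divide by $R^{\beta+1}$. Then (3.7) holds with $Y_k=C_\theta(1+R^{-\beta-1}\sum_QZ_Q)$. These variables have bounded moments by Minkowski's inequality. ∎

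**THEOREM 3.1.** *For every $N$, $f\in\mathcal F(\beta,L)$ and $x$ there is a random variable $Z\ge1$ with bounded moments such that*
$$\mathcal E_{J(x,2\rho)}(v)\le Z$$
*for every solution $v$ of (1.2) with $\Pi=\alpha\Phi$ and $\alpha$ in the given compact set. If $\Omega$ is bounded, the same is true of (1.1).*

PROOF. The variable $Y=1+\sup_k2^{-k/p}Y_k$ has bounded moments. Let $k_0$ be the least $k\ge1$ with $C_02^{-k\beta}(4Y)^{p-1}\le\frac18$. We claim that $e_k\le2^{1+k/p}Y$ for $k\ge k_0$.

The claim holds for all large $k$, since $\mathcal E_{\mathbb R}(v)<\infty$. If it holds for $k+1$, and $k\ge k_0$, then
$$C_02^{-k(\beta+1)}e_{k+1}^{p-1}\le C_02^{-k\beta}(4Y)^{p-1}\le\tfrac18.$$
So (3.7) gives $e_k\le\frac14e_{k+1}+Y_k\le2^{1+k/p}Y$. The claim follows by downward induction. Hence
$$\mathcal E_{J_1}(v)\le\mathcal E_{J_{k_0}}(v)\le2^{k_0(\beta+2)+1}Y.$$
Since $2^{k_0}\lesssim Y^{(p-1)/\beta}$, the first assertion is proved.

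Now let $\Omega$ be bounded and let $\hat v$ solve (1.1). Enlarge the set of weights so that it contains $[\alpha,2^p\alpha]$ for each original $\alpha$. Let $W$ be the sum of the variables $Z$ over a grid of spacing $\rho_0$ covering $\bar\Omega$. Then $\|W\|_q\lesssim N^{1/(\beta+1)}$, and every solution of (1.2) has $\Phi\le W$.

Let $v_\alpha$ solve (1.2) with weight $\alpha$. Differentiating along the ray through $v_\alpha$ shows that its mass is $\mu=1-p\alpha\Phi(v_\alpha)/N<1$. The density $v_\alpha/\mu$ solves (1.1) with the smaller weight $\alpha\mu^p$. Adding the optimality inequalities for $\hat v$ and $v_\alpha/\mu$ gives $\Phi(\hat v)\le\mu^{-p}W$.

The optimal value in (1.1) is a concave function of the prescribed mass. Hence there is a multiplier $\lambda$ such that $\hat v$ maximizes $\sum\log v(x_i)-\lambda\int v-\alpha\Phi(v)$ on $V$. Differentiating along the ray gives $\lambda=N-p\alpha\Phi(\hat v)$.

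Consider the event $W\le cN$, with $c$ a small constant. On it $\mu\ge\frac12$ and $\lambda\ge N/2$. Then $\lambda\hat v/N$ solves (1.2) with weight $\alpha(N/\lambda)^p\le2^p\alpha$. Also $0\le N/\lambda-1\lesssim W/N$. Therefore
$$\mathcal E_{J_1}(\hat v)\lesssim Z+W^2P(J_1)/N.$$
This has bounded moments, because $P(J_1)\lesssim N^{-1/(2\beta+1)}$ and $\frac2{\beta+1}\le1+\frac1{2\beta+1}$.

The complementary event has probability $O(N^{-q})$ for every $q$. On it a crude bound suffices. Comparing $\hat v$ with $(\hat v+v_0)/2$, for a fixed smooth density $v_0\in V$, gives $\alpha\Phi(\hat v)\le2N\log2+\alpha\Phi(v_0)$. So $\mathcal E_{\mathbb R}(\hat v)\lesssim N$ always. ∎

**4. Local minimaxity of the estimator.** In this section $v$ solves (1.2), or solves (1.1) with $\Omega$ bounded. The penalty is $\alpha\Phi$ as in Section 2. In particular, for $\beta=s-\frac12$ and $\alpha=1$, $v$ may be the estimate of de Montricher, Tapia and Thompson exactly as they defined it.

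**THEOREM 4.1.** (i) *Given $\varepsilon>0$, there are $K$ and $N_0$ with the following property. For all $N\ge N_0$, $f\in\mathcal F(\beta,L)$ and $x$, with probability at least $1-\varepsilon$ the estimate $v$ coincides on $J(x,\rho(x))$ with a member of $\mathcal N_K(f)$.*

(ii) *There is an $N_0$ such that for all $N\ge N_0$, $f\in\mathcal F(\beta,L)$, $x$, $j\le m$ and $q\ge1$,*
$$(E|v^{(j)}(x)-f^{(j)}(x)|^q)^{1/q}\le C_q\,\mathcal R_j(f,x).$$
*The constant does not depend on $N$, $f$ or $x$. In particular $v$ is locally minimax of order $\beta$.*

PROOF. Take $Z$ from Theorem 3.1. By (2.3) and Lemma 2.1, $|v-f|_{J_1}\lesssim Z$. Let $\pi$ be the Taylor polynomial of $f$ at $x$ of degree $m$. Applying (2.2) to $v-\pi$ and $f-\pi$ gives
$$[v-f]_{\beta,J_1}\lesssim Z,\qquad\sup_{J_1}|(v-f)^{(j)}|\lesssim Z\rho^{\beta-j}.$$

Let $\eta$ be a smooth cutoff on the scale $\rho$, equal to one on $I$ and supported inside $J_1$. Put $g=\eta(v-f)$ and $\mu=\int g$. Then $[g]_\beta\lesssim Z$ and $|\mu|\lesssim Z\rho^{\beta+1}$.

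To restore the mass, let $\zeta$ be a similar cutoff, equal to one on $J_1$ and supported in $J_2$. For large $N$ we have $P(J_2)\le\frac12$. The density $f_1$ proportional to $(1-\zeta)f$ vanishes on $J_1$, and it satisfies $f_1\le2f$ and $[f_1]_\beta\lesssim\rho^{-\beta}$.

For $0<\tau\le1$ with $\tau|\mu|\le\frac12$, the function
$$h_\tau=f+\tau(g-\mu f_1)$$
is a density vanishing off $\Omega$. It equals $f+\tau(v-f)$ on $I$. On $J_1$ use convexity of the Hellinger integrand, and off $J_1$ bound that integrand by $(h_\tau-f)^2/f$. Since $N\rho^{2\beta+2}\lesssim1$, we find
$$[h_\tau-f]_\beta\lesssim\tau Z,\qquad Nd^2(f,h_\tau)\le\tau Z+2N\tau^2\mu^2\lesssim\tau Z+\tau^2Z^2.$$

For (i), take $\tau=1$ on an event of probability at least $1-\varepsilon$ where $Z$ is bounded by a constant. There $|\mu|\le\frac12$ for large $N$.

For (ii), take $\tau=c/Z$ with $c$ small. Then $h_\tau\in\mathcal N_1(f)$, so
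$$|v^{(j)}(x)-f^{(j)}(x)|\le c^{-1}Z\,\omega_j(f,x).$$
Lemma 1.1 finishes the proof. ∎

Part (i) is not confined to linear functionals. Let $T$ take values in a metric space and depend only on the restriction of its argument to $I$. On the single event in (i), every such $T$ satisfies
$$\operatorname{dist}(Tv,Tf)\le\sup_{h\in\mathcal N_K(f)}\operatorname{dist}(Th,Tf).$$
On the other hand, let $h\in\mathcal N_K(f)$ and $N\ge K$. By the overlap bound in Lemma 1.1, any estimator errs by at least $\frac12\operatorname{dist}(Th,Tf)$ with probability at least $e^{-2K}/4$, under $f$ or under $h$. In this sense the one estimate $v$ serves for all local functionals.

**COROLLARY 4.1.** *For large $N$, uniformly over $f\in\mathcal F(\beta,L)$ and $x$,*
$$(E|v^{(j)}(x)-f^{(j)}(x)|^q)^{1/q}\lesssim\rho(x)^{\beta-j}\lesssim N^{-(\beta-j)/(2\beta+1)}.$$
*If $\beta\le2$ and $j=0$, the risk is at most a constant times (1.6). If $\Omega$ is bounded, then $Ed^2(v,f)\lesssim N^{-\beta/(\beta+1)}$.*

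PROOF. The first claim follows from Lemmas 1.1 and 2.1. For $\beta\le2$,
$$f(x+t)\le f(x+t)+f(x-t)\le2f(x)+C|t|^\beta.$$
Hence $N\rho^{2\beta+1}\lesssim f(x)+\rho^\beta$, which gives the second claim. For the third, sum Theorem 3.1 over a grid of spacing $\rho_0$. ∎

For $\beta>2$ the estimate can improve on kernel smoothing by a power of $N$. Let $f\in\mathcal F(\beta,L)$ equal $at^2$ near $0$, with $a>0$, and put $r=N^{-1/(2\beta-1)}$. Then $\rho(x)\lesssim r$ for $|x|\le r$.

If $h\in\mathcal N_1(f)$, Lemma 2.1 gives $|(h-f)'|\lesssim r^{\beta-1}$ on $[-r,r]$. By (2.3), the average of $|h-f|$ over $|t|\le N^{-1/3}$ is $O(N^{-2/3})$. Thus $\omega_0(f,x)\lesssim N^{-2/3}+|x|r^{\beta-1}$ for $|x|\le r$. At $x=N^{-(\beta+1)/(6\beta-3)}$ the risk of $v$ is therefore $O(N^{-2/3})$.

Now take any fixed bounded kernel of compact support, of any order, and any nonrandom bandwidths $b\to0$. These may be chosen with knowledge of $f$ and $x$. The variance of the kernel estimate at $x$ is at least a constant times $(x^2+b^2)/(Nb)\ge2x/N$. Its standard deviation is thus at least of order $N^{-(7\beta-2)/(12\beta-6)}$, and this exponent is smaller than $2/3$.

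**5. The choice of penalty and the estimators of Good and Gaskins.** Now let $s\ge1$ and $\beta>0$ be unrelated, and let $\kappa$ be $\frac12$ or $1$. Consider the penalty $\Pi(v)=B(u,u)$, where $u=v^\kappa\in H^s(\mathbb R)$ vanishes off $\Omega$ and
$$B(u,\tilde u)=\sum_{k=1}^s\alpha_k\int u^{(k)}\tilde u^{(k)}.$$
The weights $\alpha_k\ge0$, with $\alpha_s>0$, may depend on $N$ and on the sample. This includes (1.3) and (1.4). Put $A(r)=\sum_k\alpha_kr^{-2k}$.

For the normalized problem (1.1) only, we assume
$$A(1)/N\to0\qquad\text{and}\qquad A(1/N)/N\to\infty\tag{5.1}$$
in probability, uniformly over each $\mathcal F(\beta,L)$. For the bandwidth $b$ defined by $A(b)=N$, these are the usual conditions $b\to0$ and $Nb\to\infty$.

Fix a smooth $\zeta\not\equiv0$ with values in $[0,1]$, supported in $[-1,1]$, and put $\phi_0=\zeta^{2s}$.

**LEMMA 5.1.** *For $1\le k\le s$ and $g\in H^s(-1,1)$,*
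$$\int g^{(k)}(\phi_0g)^{(k)}\ge-C\int_{-1}^1g^2.$$

PROOF. Let $a_j$ be the $L^2(-1,1)$ norm of $\zeta^{s-k+j}g^{(j)}$. By Leibniz's rule the left side is at least $a_k^2-Ca_k\sum_{j<k}a_j$. For $1\le j<k$, integration by parts gives $a_j^2\le a_{j-1}a_{j+1}+Ca_{j-1}a_j$. Induction on $j$ gives $a_j\le\varepsilon a_{j+1}+C_\varepsilon a_0$ for every $\varepsilon>0$. Hence $\sum_{j<k}a_j\le\varepsilon a_k+C_\varepsilon a_0$, and the result follows. ∎

**THEOREM 5.1.** *Let $v$ solve (1.2), or let it solve (1.1) with weights satisfying (5.1).*

(i) *If $\kappa=\frac12$, then $v$ is not locally minimax of any order $\beta>0$.*

(ii) *If the penalty is (1.4) and $v$ is locally minimax of order $\beta$, then $\beta=s-\frac12$. If moreover $\alpha=\alpha_N$ is nonrandom, then $0<\liminf\alpha_N\le\limsup\alpha_N<\infty$.*

PROOF. Suppose that $v$ is locally minimax of order $\beta$. By Lemmas 1.1 and 2.1,
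$$E|v(x)-f(x)|^2\le C\rho(x)^{2\beta}.\tag{5.2}$$
We first treat (1.2).

*Step 1: the test densities.* For a large constant $T$ put
$$r_T=T\rho_0,\qquad c_T=Nr_T^{2\beta+1},\qquad\delta_T=r_T^\beta/c_T=T^{-\beta-1}.$$
Thus $Nc_Tr_T=\delta_T^{-2}$. We shall choose a large constant $K$, and then any $T',T''\ge T_0(K)$, and finally let $N\to\infty$.

Fix a smooth density $f_0$ and two smooth nonnegative functions $\chi',\chi''$, all three with disjoint compact supports in $\Omega$. Let $\chi'$ and $\chi''$ equal one near points $x'$ and $x''$ respectively. Start from $c_{T'}\chi'+c_{T''}\chi''$. On each of two intervals $J=J(x,r)$ prescribe
$$f^\kappa=c^\kappa(1+\varepsilon\phi),\qquad\phi(t)=\phi_0((t-x)/r),$$
with the following parameters.

- *Flat site:* $x=x'$, $c=c_{T'}$, $\delta=\delta_{T'}$, $r=r_{T'}/K$ and $\varepsilon=0$.
- *Bump site:* $x=x''$, $c=c_{T''}$, $\delta=\delta_{T''}$, $r=Kr_{T''}$ and $\varepsilon=K^\beta\delta$.

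Add the multiple of $f_0$ which makes the total mass one. We choose $T_0$ so large that $\varepsilon$ is small. The bump has height of order $c\varepsilon=r^\beta$, and $c\to0$. So for large $N$ we have $f\in\mathcal F(\beta,L)$, with $L$ independent of $K,T',T''$. The constants in Steps 2 and 3 are also independent of these three numbers.

Near either site $f\le2c$, so $\rho\le4r_T$ on $J$, where $T$ is $T'$ or $T''$ as appropriate. By (5.2), the quantity
$$D^2=r^{-1}\int_J(v-f)^2/c^2\qquad\text{satisfies}\qquad ED^2\le C\delta^2.$$

*Step 2: the likelihood equation.* The variation $u(1+t\phi)$ is admissible for small $t$ of either sign. Differentiating at $t=0$ gives
$$\nu(\phi)-N\int(v-f)\phi=2\kappa B(u,u\phi).\tag{5.3}$$

On $J$ write $u=U+g$ with $U=f^\kappa$. Then $|g|\le c^{\kappa-1}|v-f|$. For small $\varepsilon$,
$$B(U,U\phi)=c^{2\kappa}[\varepsilon B(\phi,\phi)+\varepsilon^2B(\phi,\phi^2)]\ge c_1A(r)c^{2\kappa}r\varepsilon,$$
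with $c_1>0$. Integration by parts bounds the two cross terms in absolute value by $CA(r)c^{2\kappa}rD$. Lemma 5.1, rescaled, gives $B(g,g\phi)\ge-CA(r)c^{2\kappa}rD^2$. Dividing (5.3) by $Ncr$ and adjusting constants, we obtain
$$\frac{\nu(\phi)}{Ncr}+CD\ge\frac{A(r)c^{2\kappa-1}}{N}\,\big[c_1\varepsilon-C(D+D^2)\big].\tag{5.4}$$

*Step 3: two restrictions on the weights.* We may assume $Ncr\ge1$ at both sites. The variable $X=\nu(\phi)/(Ncr)$ is centered. Its variance is of order $1/(Ncr)$, which is $K\delta^2$ at the flat site and $\delta^2/K$ at the bump site. Its fourth moment is at most a constant times the squared variance.

Apply the Paley–Zygmund inequality to the negative part of $X$. It gives constants $c_2,p_0>0$ such that $X\le-c_2K^{1/2}\delta$ at the flat site with probability at least $p_0$. By Markov's inequality, outside an event of probability $p_0/2$ we have $D\le C\delta\le1$ at both sites and $X\le C\delta$ at the bump site. So all these bounds hold together with positive probability.

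On that event (5.4) gives
$$C\,\frac{A(r)c^{2\kappa-1}}N\ge c_2K^{1/2}-C\quad\text{(flat)},\qquad\frac{A(r)c^{2\kappa-1}}N\,(c_1K^\beta-C)\le C\quad\text{(bump)}.$$
Fix $K$ so large that the fraction is at least one in the first inequality and at most one in the second. Changing $r$ by a factor $K$ changes $A(r)$ by a factor of at most $K^{2s}$. Thus, for all large $N$, with positive probability,
$$A(r_{T'})c_{T'}^{2\kappa-1}\ge K^{-2s}N\qquad\text{and}\qquad A(r_{T''})c_{T''}^{2\kappa-1}\le K^{2s}N.\tag{5.5}$$

If $\kappa=\frac12$, the levels disappear from (5.5). But $A(r_{T'})\le(T''/T')^2A(r_{T''})$ for $T'\ge T''$. Taking $T'>K^{2s}T''$ gives a contradiction, and (i) follows.

For the penalty (1.4) we have $A(r_T)c_T/N=\alpha r_T^{2\beta+1-2s}$. Hence
$$(T'/T'')^{2\beta+1-2s}\ge K^{-4s}\qquad\text{for all }T',T''\ge T_0.$$
This forces $2\beta+1=2s$. Then (5.5) reads $K^{-2s}\le\alpha\le K^{2s}$, and (ii) follows.

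*Step 4: the normalized problem.* Renormalizing the variation adds $2\kappa B(u,u)\int v\phi$ to the left side of (5.3). This adds at most $C(1+D)B(u,u)/N$ to the left side of (5.4). Since $\delta$ does not depend on $N$, it suffices to show that $B(u,u)/N\to0$ in probability under the test densities.

These densities converge uniformly to $f_0$ and are supported in a fixed compact interval $S\subset\Omega$. Let $f_1$ be a density, positive on $S$, whose square root is smooth with compact support in $\Omega$. For small $\tau>0$ put $v_\tau=(1-\tau)f_0+\tau f_1$, and let $y=(v/v_\tau)^\kappa$ on $S$.

By Jensen's inequality, $\int fy\le\sup_S(f/v_\tau)^\kappa\le1+2\tau$ for large $N$. Compare $v$ with $v_\tau$ and use $\log y\le y-1$. This gives
$$B(u,u)\le C_\tau A(1)+4\tau N+2|\nu(y)|.$$

For fixed $n\ge1$, divide $S$ into intervals of length comparable to $n/N$. Split $y$ into its averages on these intervals and a remainder. The centered counts have expected sum of squares at most $N$, and the uncentered counts have expected sum of squares $O(nN)$. The Cauchy–Schwarz inequality therefore gives
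$$|\nu(y)|\le O_P(1)\,\big(Nn^{-1/2}\|y\|+n\|y'\|\big).$$
The norms are in $L^2(S)$, and the $O_P(1)$ bound is uniform in $n$.

By (5.2), $\|u\|=O_P(1)$. Choose $k$ with $\alpha_kN^{2k}\ge A(1/N)/s$. Then (5.1) gives $N^{-2k}\|u^{(k)}\|^2\le o_P(1)B(u,u)/N$. The interpolation inequality
$$\|u'\|\le C\big(\|u\|+\|u\|^{1-1/k}\|u^{(k)}\|^{1/k}\big)$$
now shows that $\|y'\|/N\le o_P(1)(1+B(u,u)/N)$. For fixed $\tau$ we conclude that
$$B(u,u)/N\le4\tau+O_P(n^{-1/2})+o_P(1)\,(1+B(u,u)/N).$$
Let $N\to\infty$, then $n\to\infty$, and then $\tau\to0$. ∎

Theorems 4.1 and 5.1 together give the following answer to the question of which penalty to use.

**COROLLARY 5.1.** *Consider the penalties (1.3) and (1.4) with nonrandom weights. In the normalized problem assume (5.1), and for (1.4) assume also that $\Omega$ is bounded. The estimate is locally minimax of order $\beta$ if and only if the penalty is (1.4), $\beta=s-\frac12$, and the weight is eventually bounded away from $0$ and $\infty$.*
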